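# Neural Optimization Kernels Are Universal: Depth Buys Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

The Neural Optimization Kernel (NOK) of Lyu and Tsang is the kernel of a weight-tied network whose layers are descent steps for a single optimization problem. We determine which kernels arise with the ReLU activation, and what depth contributes. After seven constant coordinates are appended to the input, the infinite-depth NOKs with exact reconstruction are dense, up to centering, among all kernels that dominate the linear kernel. Every deep ReLU network on $\mathbb R^d$ can be approximated by a NOK of proportional width, that is, by projected gradient descent on a nonnegative least squares problem with only $d+9$ equations. With $p\ge 2(d+6)$ equations, depth about $m/p$ suffices for every kernel of rank $m$, up to centering and scale. This depth is necessary up to a logarithm, even at infinite width.

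## 1 Introduction

Kernels give tractable descriptions of wide neural networks [2, 3], but they often fail to register depth. For example, deep and shallow ReLU kernels on the sphere have essentially the same approximation properties [4]. Every dot-product kernel can already be obtained from one hidden layer with a suitable activation [5].

Lyu and Tsang [1] proposed a kernel family in which depth has a definite meaning. As in unrolled sparse coding [6], a layer is a proximal gradient step for a reconstruction problem. They proved that every layer decreases the objective, at rate $O(1/T)$ when the regularizer is convex. These theorems concern objective values. They leave open which kernels the family contains, and whether a deep member can express anything that a shallow one cannot.

The family looks small. All layers share one symmetric matrix, the ReLU problem is convex, and the neurons interact only through a residual of the same dimension as the input. For Gaussian weights, depth merely rescales the ReLU kernel (Proposition 1). We show that the family is nevertheless universal.

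Earlier simulation results use resources that a NOK lacks. Weight tying can be achieved by stacking all layers into one nonsymmetric matrix [7]. Energy minimization with weak feedback approximates a feedforward pass [8, 9], and we borrow the idea of weak coupling from that work. In these constructions the rank of the interaction grows with the simulated network. Narrow networks can evaluate a wide layer one unit at a time [10], another idea that we use, but their layers are untied. So are the layers in the recent universality theorems for 1-Lipschitz networks [11, 12]. It is also known that the implicit bias of gradient methods need not be described by a regularizer [13, 14]. To our knowledge, no earlier result determines the range of that bias for least squares with few equations.

We prove three main results.

- **Range of the family.** We characterize the closure of the infinite-depth ReLU NOKs with exact reconstruction (Theorem 1).
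- **Deep networks are NOKs.** A ReLU network of size $P$ is approximated to any accuracy by a NOK of width $O(P+d)$ and dimension $d+9$ (Theorem 2). Iterative soft thresholding has the same property (Corollary 1).
- **Depth buys rank.** The worst-case depth needed for a kernel of rank $m$ is determined up to a logarithm (Theorems 3 and 4). This gives a depth hierarchy at unlimited width. It also shows that no strictly convex separable regularizer can replace the trajectory.

All proofs are in the Appendix.

## 2 Neural Optimization Kernels and Their Range

Let $X\subset\mathbb R^d$ be compact. A *kernel* is a continuous positive semidefinite function on $X\times X$. We write $z_+=\max(z,0)$ coordinatewise. Norms are Euclidean for vectors and spectral for matrices.

A *NOK of dimension $p>d$ and width $N$* consists of a number $\beta$ and a tight frame, meaning a matrix $D\in\mathbb R^{p\times N}$ with $DD^\top=I_p$. The input is padded to $\hat x=(x,\beta,0,\dots,0)\in\mathbb R^p$, and

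$$
y_0=0,\qquad r_t=\hat x-Dy_t,\qquad y_{t+1}=(y_t+D^\top r_t)_+,\qquad k_T(x,x')=\langle y_T(x),y_T(x')\rangle. \tag{1}
$$

This is the finite-width network of [1] with ReLU activation and $D=W/\sqrt N$. It is projected gradient descent for

$$
\min_{y\ge0}\ \tfrac12\|\hat x-Dy\|^2. \tag{2}
$$

Equivalently, it alternates projections between an affine space and the nonnegative cone [15]. Appending any other fixed vector to $x$ gives the same family, because the last $p-d$ rows of $D$ can be rotated.

We say that the NOK *reconstructs* $X$ if the minimum in (2) is zero for every $x\in X$. In that case $y_t$ converges uniformly on $X$ to a solution $y_\infty$ (Lemma 1). We denote its kernel by $k_\infty$.

At infinite width, the frame is replaced by a probability law $\mu$ on $\mathbb R^p$ with $\mathbb E_\mu[ww^\top]=I_p$:

$$
f_0=0,\qquad r_t=\hat x-\mathbb E_\mu[wf_t(w)],\qquad f_{t+1}(w)=(f_t(w)+\langle w,r_t\rangle)_+. \tag{3}
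$$

The kernel is then the inner product in $L^2(\mu)$. The uniform law on the columns of $\sqrt N D$ recovers (1).

**Proposition 1 (Symmetric Weights).** *If $\mu$ is invariant under $w\mapsto-w$, then $k_T=(2-2^{1-T})^2k_1$.*

**Remark:** This covers the Gaussian and spherical laws of [1]. For those laws, the ReLU NOK is a multiple of the arc-cosine kernel [2] at every depth.

**Centering:** We compare kernels through their squared feature distances,

$$
\Delta_k(x,x')=k(x,x)+k(x',x')-2k(x,x').
$$

This identifies feature maps that differ by a translation. Such a translation does not affect kernel PCA, maximum mean discrepancy, or a kernel machine with an unpenalized intercept. Some identification is necessary, since NOK features are nonnegative.

**Theorem 1 (Characterization).**

*(a) If a NOK reconstructs $X$, then there is a kernel $k$ such that*

$$
\Delta_{k_\infty}(x,x')=\|x-x'\|^2+\Delta_k(x,x').
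$$

*(b) Conversely, for every kernel $k$ and every $\varepsilon>0$, some finite-width NOK of dimension $d+7$ reconstructs $X$ and satisfies*

$$
\sup_{x,x'\in X}\left|\Delta_{k_\infty}(x,x')-\|x-x'\|^2-\Delta_k(x,x')\right|\le\varepsilon.
$$

**Remark:** Applying (b) to a large multiple of $k$ makes the linear term negligible. Thus, up to centering and scale, every kernel is a uniform limit of NOKs. The number of equations does not depend on the kernel or the accuracy.

## 3 Deep Networks as Optimization Trajectories

Consider a layered ReLU network with biases, $L\ge1$ hidden layers and an affine output $\Psi:X\to\mathbb R^m$. Its size $P$ is the number of units plus the number of nonzero weights. Let $n'$ be the number of hidden units outside the first hidden layer.

**Theorem 2 (Simulation).** *For every $\varepsilon>0$, each of the following holds for some NOK of dimension $d+9$ and width $O(P+d)$ that reconstructs $X$. The constant in the width bound is absolute.*

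*(a) There are a vector $c$ and a linear isometry $J$ such that*

$$
\sup_{x\in X}\|y_\infty(x)-c-J(x,\Psi(x))\|\le\varepsilon.
$$

*(b) There are a depth $T\le 1+m+3n'$, a scale $\sigma>0$, a vector $c$ and a linear isometry $J$ such that*

$$
\sup_{x\in X}\|y_T(x)-c-\sigma J\Psi(x)\|\le\sigma\varepsilon.
$$

**Remark:** Lyu and Tsang showed that one particular architecture performs optimization. Theorem 2 gives a converse: an affine readout of this architecture approximates any ReLU network. Neither the width nor the depth in (b) grows as $\varepsilon\to0$.

**Intuition:** A ReLU neuron in (1) stores the increase of its cumulative input since that input was last at its minimum. Five decaying coordinates of the residual form a clock that lets us prescribe when these minima occur. Each neuron can then be switched on, rectified once, and erased at chosen times. Three further coordinates pass values between neurons, one value at a time. The result is stored in the null space of $D$, where the objective does not see it.

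The construction extends to the $\ell_1$ regularizer of [1].

**Corollary 1 (Soft Thresholding).** *Replace ReLU in (1) by $h_\lambda(z)=\operatorname{sign}(z)(|z|-\lambda)_+$. For a suitable $\lambda>0$ and a finite tight frame of dimension $d+10$, the iterates converge uniformly on $X$ to a minimizer of $\frac12\|\hat x-Dy\|^2+\lambda\|y\|_1$, and the estimate in Theorem 2(a) holds.*

## 4 Depth and Rank

A kernel has rank at most $m$ if it equals $\langle\Psi(x),\Psi(x')\rangle$ for a continuous map $\Psi:X\to\mathbb R^m$.

**Theorem 3 (Sufficient Depth).** *Let $p\ge d+7$, let $k$ have rank at most $m$, and put*

$$
T=1+\left\lceil\frac{m}{p-d-6}\right\rceil.
$$

*For every $\varepsilon>0$ there are a finite-width NOK of dimension $p$ and a scale $\sigma>0$ with $\sup|\sigma^{-2}\Delta_{k_T}-\Delta_k|\le\varepsilon$.*

**Theorem 4 (Necessary Depth).** *There are absolute constants $c,C>0$ with the following property. If $X$ has at least $2^m$ points, then there is a kernel $k$ of rank at most $m$, with $k(x,x)\le1$, for which both statements below hold.*

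*(a) If a NOK of dimension $p$, of finite or infinite width, satisfies $\sup|\sigma^{-2}\Delta_{k_T}-\Delta_k|\le1/400$ for some $\sigma>0$, then*

$$
T\ge\frac{cm}{p\log(2+m/p)}.
$$

*This remains true if $\hat x$ is replaced at each layer by an arbitrary function of $x$ with values in $\mathbb R^p$.*

*(b) Let $D\in\mathbb R^{p\times N}$, and let $y(x)$ minimize $\frac12\|\hat x-Dy\|^2+\sum_j\phi_j(y_j)$, where the $\phi_j$ are proper, closed and strictly convex. If the kernel of $y$ approximates $k$ as in (a), then $m\le Cp$.*

**Remark:** For $2(d+6)\le p\le m$, the two theorems determine the worst-case depth as $m/p$ up to a logarithm. For fixed $p\ge d+7$ and infinite $X$, some NOKs of depth $T$ therefore cannot be approximated at depth $o(T/\log T)$, whatever the width. The layerwise trainable rotations of [1] do not remove this obstruction.

**Remark:** Part (b) locates the source of the expressive power. With a strictly convex separable penalty, the representation is determined by one residual, which consists of $p$ numbers. The iterates in (1) can retain information from all $T$ residuals, and Theorem 1 shows that this information can survive convergence.

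## 5 Conclusion and Future Work

Up to centering and scale, ReLU NOKs approximate all kernels with a fixed number of equations. They approximate all ReLU networks with proportional width. Their depth controls the rank up to which arbitrary kernels can be represented.

These are representation results. The frame is chosen for the target, whereas the training methods of [1] rotate a fixed frame. The bias and the feature offsets are large, and we have not optimized them. Our proof of Theorem 2(a) uses a number of steps exponential in $L$, while part (b) uses a scale exponentially small in $L$. It remains to find the least number of appended coordinates, and to learn which kernels training can reach.

# Appendix

## A Basic Properties and Proof of Proposition 1

For any residual sequence, write $S_t=\sum_{\tau<t}r_\tau$. A *solution* is a vector $y\ge0$ with $Dy=\hat x$.

**Lemma 1.**

*(i) (Lindley [16].) If $v_0=0$ and $v_{t+1}=(v_t+Z_{t+1}-Z_t)_+$, then $v_t=\max_{0\le\tau\le t}(Z_t-Z_\tau)$.*

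*(ii) The update in (1) is nonexpansive in $y_t$. The distance from $y_t$ to any solution is nonincreasing.*

*(iii) If the NOK reconstructs $X$, then $y_t$ converges uniformly on $X$ to a solution that is continuous in $x$.*

*Proof.* Part (i) follows by induction. Part (ii) holds because $I-D^\top D$ and ReLU are nonexpansive, and solutions are fixed points.

For (iii), every solution $y^*$ satisfies

$$
\|y_{t+1}-y^*\|^2\le\|(I-D^\top D)(y_t-y^*)\|^2=\|y_t-y^*\|^2-\|r_t\|^2.
$$

Hoffman's bound [17] gives $C\ge1$, depending only on $D$, such that every $y\ge0$ is within $C\|\hat x-Dy\|$ of the solution set whenever that set is nonempty. The distance $d_t$ from $y_t$ to this set therefore satisfies $d_{t+1}^2\le(1-C^{-2})d_t^2$ and $d_0\le C\|\hat x\|$. By (ii), all later iterates are within $2d_t$ of $y_t$. This gives uniform convergence, and each $y_t$ is continuous in $x$. ∎

*Proof of Proposition 1.* Symmetry gives $\mathbb E[w\langle w,\hat x\rangle_+]=\hat x/2$. Suppose $f_t=c_t\langle w,\hat x\rangle_+$ with $0\le c_t\le2$. Then $r_t=(1-c_t/2)\hat x$, so $f_{t+1}=(1+c_t/2)\langle w,\hat x\rangle_+$. Since $c_0=0$, we obtain $c_T=2-2^{1-T}$. ∎

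## B Proof of Theorem 2

We use three lemmas. The first generates time-dependent biases inside a NOK. The second uses these biases to schedule neurons. The third analyzes a schedule that evaluates the given network. In the first two lemmas, the input $\xi$ ranges over a compact set $\Xi\subset\mathbb R^p$.

### B.1 The clock

A *driven network* consists of a matrix $A\in\mathbb R^{p\times n}$ with $\|A\|<1$ and a vector $\Gamma$ of $n$ polynomials of degree at most five. Its dynamics are

$$
v_0=0,\qquad r_t=\xi-Av_t,\qquad v_{t+1}=\big(v_t+A^\top r_t+\Gamma(2^{-t-1})-\Gamma(2^{-t})\big)_+. \tag{4}
$$

**Lemma 2.** *Suppose $v_t\to v_\infty$ uniformly on $\Xi$ and $Av_\infty=\xi$. For every $\eta>0$ there are a tight frame $D$ of dimension $p+5$ and width $n+p+10$, a vector $\zeta\in\mathbb R^5$, and a convergent sequence $c_t\in\mathbb R^5$ with $c_\infty\ge2$ coordinatewise, with the following property. For every $\xi\in\Xi$, the input $(\xi,\zeta)$ has a solution, and the iterates (1) on this input satisfy*

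$$
\|y_t-(v_t,c_t,0)\|\le5\eta\qquad\text{for all }t.
$$

*Proof.* Put $\Lambda=\operatorname{diag}(2^{-1},\dots,2^{-5})$ and $\Omega=(I-\Lambda)^{1/2}$. Choose $\kappa>0$ with $\|A\|^2,\|\Omega\|^2\le1-2\kappa$, and set

$$
\gamma=\tfrac14\sqrt{\kappa/(p+5)},\qquad \theta=(1,\gamma,\gamma,\gamma,\gamma)^\top.
$$

The bias in (4) is a linear combination of $2^{-t},\dots,2^{-5t}$. It therefore equals $B^\top\Lambda^t\theta$ for a fixed matrix $B\in\mathbb R^{5\times n}$. For a large number $b$, let

$$
\zeta=b\theta,\qquad \widetilde A=\begin{pmatrix}A&0\\ B/b&\Omega\end{pmatrix},\qquad G=I-\widetilde A\widetilde A^\top.
$$

We have $\kappa I\preceq G\preceq I$ once $b$ is large. We call the last five columns of $\widetilde A$ the clock columns.

**Completing the frame.** Let $e$ be the coordinate vector of row $p+1$. Choose an orthonormal basis $o_1,\dots,o_{p+5}$ with

$$
\langle o_i,G^{1/2}e\rangle=-\|G^{1/2}e\|/\sqrt{p+5}\qquad\text{for all }i.
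$$

Form $D$ by appending the columns $u_i=G^{1/2}o_i$ to $\widetilde A$. Then $DD^\top=I$, $\|u_i\|\le1$ and $\langle u_i,e\rangle\le-4\gamma$. The last four coordinates of $\Lambda^t\theta$ have norm at most $2\gamma2^{-t}$, so

$$
\langle u_i,(r_t,b\Lambda^t\theta)\rangle\le\|r_t\|-2\gamma b2^{-t}. \tag{5}
$$

Let $t^*$ be the first time with $b2^{-t^*}\le\eta$. Since $r_t\to0$ uniformly, there is $t_1$, independent of $b$, such that $\|r_t\|\le2\gamma\eta$ for $t\ge t_1$. Thus the right side of (5) is nonpositive for $t_1\le t<t^*$. For large $b$ it is also nonpositive for $t<t_1$.

**Tracking until $t^*$.** Define

$$
c_t=b\,\Omega^{-1}(I-\Lambda^t)\theta,\qquad \bar y_t=\big(v_t,\ c_t-\Omega^{-1}Bv_t/b,\ 0\big).
$$

Then $\bar y_0=0$. The $v_t$ are uniformly bounded, so for large $b$ we have $c_\infty\ge2$ and $\bar y_t\ge0$ for all $t$. The residual of $\bar y_t$ is exactly $(r_t,b\Lambda^t\theta)$.

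Apply the NOK update to $\bar y_t$ with $t<t^*$. The first block becomes $v_{t+1}$ by (4). The last block stays zero by (5). The middle block differs from that of $\bar y_{t+1}$ by at most $\|\Omega^{-1}B(v_{t+1}-v_t)\|/b$. Nonexpansiveness now gives, uniformly on $\Xi$,

$$
\max_{t\le t^*}\|y_t-\bar y_t\|=O(t^*/b)=o(1)\qquad(b\to\infty).
$$

**Tracking after $t^*$.** The limit $\bar y_\infty$ is a solution. Since $t^*\to\infty$ and $\|\Omega^{-1}\|\,\|\theta\|\le2$, we have $\|\bar y_t-\bar y_\infty\|\le2\eta+o(1)$ for all $t\ge t^*$. Lemma 1(ii) then gives $\|y_t-\bar y_\infty\|\le2\eta+o(1)$ at these times. Finally, $\bar y_t=(v_t,c_t,0)+O(1/b)$. Taking $b$ large proves the claim. ∎

### B.2 Scheduling neurons

A *program* is a matrix $A$ with $\|A\|<1$ whose columns $a_j$ are partitioned into *cells*. The columns in each cell sum to zero. A program has activations $g_j(t)$, which may be negative, and residuals $r_t=\xi-Ag(t)$. There are two kinds of cell.

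A *permanent* cell has an integer start time $s\ge0$. Its activations are zero for $t\le s$, and $g_j(t)=\langle a_j,S_t-S_s\rangle$ for $t\ge s$.

A *temporary* cell has integer times $0\le s<s'<s''$, and

$$
g_j(t)=\begin{cases}
0,&t\le s\ \text{ or }\ t\ge s'',\\
\langle a_j,S_t-S_s\rangle,&s<t<s',\\
\langle a_j,S_{s'}-S_s\rangle_++\langle a_j,S_t-S_{s'}\rangle,&s'\le t<s''.
\end{cases} \tag{6}
$$

These rules define $g(t)$ recursively, because it depends only on earlier residuals.

**Lemma 3.** *Suppose a program satisfies $\|r_t\|\le C2^{-t}$ for all $t$ and all $\xi\in\Xi$. Then some driven network with the same matrix has the same residuals and satisfies $v_t=\omega_t+g(t)$, where $\omega_t$ converges and is independent of $\xi$. This network satisfies the hypotheses of Lemma 2, and $v_\infty\ge2$ on permanent cells.*

*Proof.* Assign to a permanent cell the polynomial $\Pi(u)=(u-2^{-s})^2$. Assign to a temporary cell

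$$
\Pi(u)=(u-2^{-s})^2(u-2^{-s'})^2(u-2^{-s''+1/2}).
$$

Put $\pi_t=\Pi(2^{-t})$, and let $I_t$ be the set of minimizers of $\pi_\tau$ over $0\le\tau\le t$.

For a permanent cell, $I_t=\{\min(t,s)\}$. For a temporary cell, $\pi_t$ decreases strictly to zero at $s$. It is positive for $s<t<s''$, except for a zero at $s'$. From $s''$ on it is negative and strictly decreasing, since $\Pi'>0$ on $[0,2^{-s''}]$. Hence $I_t$ equals $\{t\}$, $\{s\}$ and $\{s,s'\}$ in the three cases of (6), respectively. For both kinds of cell,

$$
g_j(t)=\max_{\tau\in I_t}\langle a_j,S_t-S_\tau\rangle.
$$

There is a constant $c>0$ such that

$$
\pi_\tau-\pi_{\tau^*}\ge c\,|2^{-\tau}-2^{-\tau^*}|\qquad(\tau^*\in I_t,\ \tau\le t,\ \tau\notin I_t). \tag{7}
$$

For a permanent cell, there are finitely many cases with $t<s$. For $t\ge s$, use $\inf_{\tau\ne s}\pi_\tau>0$. For a temporary cell, there are finitely many cases with $t<s''$. For $t\ge s''$, use the positive minimum of $\Pi'$ on $[0,2^{-s''}]$ if $\tau\ge s''$, and use $\pi_\tau-\pi_t\ge-\pi_{s''}>0$ otherwise.

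Set $\Gamma_j=M\Pi$ for every neuron in the cell, with $M\ge2C/c$. Suppose the driven network and the program have the same residuals before time $t$. Lemma 1(i) gives

$$
v_{t,j}=\max_{\tau\le t}\big[M(\pi_t-\pi_\tau)+\langle a_j,S_t-S_\tau\rangle\big].
$$

We have $\|a_j\|\le1$ and $\|S_\tau-S_{\tau^*}\|\le2C|2^{-\tau}-2^{-\tau^*}|$. By (7), the maximum is therefore attained in $I_t$. Thus

$$
v_{t,j}=M\big(\pi_t-\min_{\tau\le t}\pi_\tau\big)+g_j(t).
$$

The first term defines $\omega_{t,j}$. It is constant within each cell, so $A\omega_t=0$. The residuals therefore agree at time $t$, which completes the induction.

Both $\omega_t$ and $g(t)$ converge uniformly, and $r_t\to0$. On a permanent cell, $\omega_{\infty,j}=M4^{-s}$. Increasing $M$ ensures $v_{\infty,j}\ge2$. ∎

### B.3 A program for the network

**Absolute-value form.** Let $R$ bound the absolute values of all preactivations on $X$. For $|z|\le R$,

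$$
z_+=\tfrac12\big(|z|+|z+R|-R\big).
$$

Replace each hidden ReLU unit by two absolute-value units, and add to each hidden layer one unit carrying the constant $1$. Replace the outputs by their consecutive differences, keeping the last output. We obtain a network with $O(P)$ nonzero weights of the form

$$
h^0=(x,1),\qquad z^l=W^lh^{l-1}\in\mathbb R^{n_l},\qquad h^l=|z^l|,\qquad \Psi_i=\sum_{j\ge i}z_j^{L+1}.
$$

Here $1\le l\le L+1$ and $n_{L+1}=m$. Put $K=1+n_2+\dots+n_{L+1}$, so that $K\le1+m+3n'$.

**Rows.** The program has $d+1$ data rows and three *bus* rows. Its input is $\xi=(x,1,0,0,0)$. Denote the coordinate vectors of the bus rows by $b_l$, with $l$ taken modulo three. The *read vector* $\rho_i^l$ of unit $(l,i)$ is the $i$th row of $W^1$, placed in the data rows, if $l=1$. It is $b_l$ if $l\ge2$.

**Times.** Fix a small $\delta>0$ and an integer $H\ge1$. Put $\alpha=\sqrt{\delta/H}$ and $T_0=KH$. Divide $[0,T_0)$ into $K$ consecutive slots of length $H$. Phase $1$ is the first slot, shared by all units of layer $1$. Phase $l\ge2$ consists of the next $n_l$ slots, one for each unit of layer $l$ in order. Write $[s_i^l,s_i^l+H)$ for the slot of unit $(l,i)$.

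**Cells.** There are three groups.

1. For $1\le l\le L$ and each pair $(i,j)$, let $q=W^{l+1}_{ji}-W^{l+1}_{j+1,i}$, where a row beyond the last is zero. If $q\ne0$, add a temporary cell of layer $l$ with columns
$$
\alpha(\rho_i^l-qb_{l+1}),\qquad \alpha(-\rho_i^l-qb_{l+1}),\qquad 2\alpha qb_{l+1},
$$
and times $s=s_i^l$, $s'=s_i^l+H$, $s''=s_j^{l+1}+H$.

2. For each $i\le m$, add a permanent *output cell* with columns $\pm\alpha b_{L+1}/\sqrt2$, starting at $s_i^{L+1}$. These are the cells of layer $L+1$.

3. For each coordinate vector $e_i\in\mathbb R^{d+4}$, add a permanent *reconstruction cell* with columns $\pm\sqrt{(1-\sqrt\delta)/2}\,e_i$, starting at $T_0$.

The program has $O(P+d)$ columns. In the estimates below, implied constants depend on the network and on $X$, but not on $x$, $\delta$ or $H$. Since $AA^\top=(1-\sqrt\delta)I+O(\delta)$, we have $\|A\|<1$ for small $\delta$.

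**Lemma 4.** *For sufficiently small $\delta$, we have $r_t=\xi+O(\delta)$ for $t\le T_0$. Throughout the slot of unit $(l,i)$,*

$$
\langle\rho_i^l,r_t\rangle=\delta^{l-1}z_i^l+O(\delta^l). \tag{8}
$$

*Proof.* The reconstruction cells are zero up to time $T_0$. Every other column has norm $O(\alpha)$, and its activation is bounded by $\|a_j\|T_0\max_{\tau<t}\|r_\tau\|$. Since $\alpha^2T_0=K\delta$,

$$
\|r_t-\xi\|\le O(\delta)\max_{\tau<t}\|r_\tau\|.
$$

Induction on $t$ proves the first claim, and with it (8) for $l=1$.

**Sizes of the signals.** Let $V_l$ be the maximum of $\alpha|g_j(t)|$ over the neurons of layer $l$ and the times $t\le T_0$. For $l\ge2$, let $B_l$ be the largest norm of the bus part of $r_t$ during phase $l$. Empty maxima are zero.

Only the cells of layers $l-1$ and $l$ can be nonzero in phase $l$. For $l\ge2$, the columns of layer $l$ are supported on the bus rows. Consequently,

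$$
V_1=O(\delta),\qquad B_l=O(V_{l-1}+V_l),\qquad V_l=O\big(\delta(B_l+B_{l+1})\big)\qquad(l\ge2).
$$

For $V_l^*=\max_{l'\ge l}V_{l'}$, these bounds give $V_l^*=O(\delta(V_{l-1}+V_l^*))$. When $\delta$ is small, this implies $V_l^*=O(\delta V_{l-1})$. Hence

$$
V_l=O(\delta^l),\qquad B_l=O(\delta^{l-1}).
$$

Because there are three buses, the columns of layer $l-1$ are orthogonal to $b_{l+1}$. It follows that

$$
\langle b_{l+1},r_t\rangle=O(\delta^l)\quad\text{throughout phases }l\text{ and }l+1. \tag{9}
$$

**Induction on the layer.** Assume (8) for some $l\le L$. Consider the cell $(i,j)$ of layer $l$ at a time $s'\le t<s''$. Put

$$
U=\alpha\langle\rho_i^l,S_{s'}-S_s\rangle=\alpha H\big(\delta^{l-1}z_i^l+O(\delta^l)\big),\qquad E=\alpha\langle\rho_i^l,S_t-S_{s'}\rangle.
$$

By (6) and (9), its three activations are

$$
U_++E,\qquad(-U)_+-E,\qquad0,
$$

each up to an error $O(\alpha H\delta^l)$. The terms $E$ cancel in the cell's contribution to $\langle b_{l+1},r_t\rangle$, which is

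$$
\alpha q|U|+O(\delta^{l+1})=\delta^lq\,h_i^l+O(\delta^{l+1}).
$$

During the slot of unit $(l+1,j)$, the surviving cells $(i,j')$ of layer $l$ are exactly those with $j'\ge j$. Their coefficients $q$ telescope to $W_{ji}^{l+1}$. The cells of layer $l+1$ contribute $O(V_{l+1})=O(\delta^{l+1})$. Summing over $i$ proves (8) for $l+1$. ∎

### B.4 Completion of the proof

At time $T_0$, all activations except those of the output cells are zero. By (8), output cell $i$ has activations

$$
\pm\frac{\sigma}{\sqrt2}\big(\Psi_i(x)+O(\delta)\big),\qquad \sigma=\alpha H\delta^L=\sqrt H\,\delta^{L+1/2}. \tag{10}
$$

For $t\ge T_0$, only permanent cells remain, so

$$
r_{t+1}=\big(\sqrt\delta\,I-m\alpha^2b_{L+1}b_{L+1}^\top\big)r_t.
$$

For small $\delta$, this matrix has norm at most $\sqrt\delta\le1/2$. Thus Lemma 3 applies, with a constant $C$ that may depend on $T_0$. Moreover,

$$
S_\infty-S_{T_0}=\xi+O(\sqrt\delta).
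$$

Reconstruction cell $i$ therefore converges to $\pm\xi_i/\sqrt2+O(\sqrt\delta)$. The output activations change by $O(\alpha)=O(\sqrt\delta)$ after time $T_0$.

For (a), take $\delta=1/Q$ and $H=Q^{2L+1}$ with a large integer $Q$. Then $\sigma=1$. The map $z\mapsto(z,-z)/\sqrt2$ is an isometry, so $g(\infty)$ is within $O(\sqrt\delta)$ of a constant plus an isometric image of $(x,\Psi(x))$.

For (b), take $H=1$ and $T=T_0=K$, and use (10) with small $\delta$.

In either case, fix $\delta$ and $H$ first. Apply Lemma 3, and then Lemma 2 with $\eta$ sufficiently small compared with $\sigma\varepsilon$. The resulting NOK has dimension $d+9$ and width $O(P+d)$, and it reconstructs $X$. At every time, including the limit, its features differ from $(g(t),0,0)$ by a vector independent of $x$ and an error of norm at most $5\eta$. ∎

## C Proof of Theorems 1 and 3

We use the theorem of Leshno et al. [18]: ReLU networks with one hidden layer are uniformly dense in the continuous functions on a compact subset of $\mathbb R^d$.

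*Proof of Theorem 1.* For (a), put $\Phi(x)=(I-D^\top D)y_\infty(x)$. This map is continuous by Lemma 1. Since $Dy_\infty(x)=\hat x$, orthogonal decomposition gives

$$
\|y_\infty(x)-y_\infty(x')\|^2=\|x-x'\|^2+\|\Phi(x)-\Phi(x')\|^2.
$$

Take $k$ to be the kernel of $\Phi$.

For (b), the map $x\mapsto k(x,\cdot)$ is continuous into the reproducing kernel Hilbert space of $k$. Its image is compact, so it is uniformly approximated by its projection onto a finite-dimensional subspace. Approximate the coordinates of that projection by a network $\Psi$ with one hidden layer, and apply Theorem 2(a). When $L=1$, only the bus $b_2$ is used. Omitting the other two bus rows and their reconstruction cells gives dimension $d+7$. ∎

*Proof of Theorem 3.* Approximate a feature map $X\to\mathbb R^m$ of $k$ by a network with one hidden layer. Add zero outputs if necessary, and split the outputs into $p-d-6$ groups of size $T-1$.

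For each group, build the temporary and output cells of Section B.3 with $L=H=1$, using a separate bus row. Let the groups share the data rows, and add one reconstruction cell for each row. The groups interact only through the data rows. The only property of those rows used in Lemma 4 is $r_t=\xi+O(\delta)$, whose proof is unchanged. Hence (10) holds for every group at time $T$.

After time $T$, the residual again contracts by a factor at most $\sqrt\delta$. Lemmas 3 and 2 give the required NOK, of dimension $(d+1)+(p-d-6)+5=p$. ∎

## D Proof of Corollary 1

Take the frame $D\in\mathbb R^{(d+9)\times N}$ constructed for Theorem 2(a), with accuracy $\varepsilon/2$ and $5\eta\le1$. Its reconstruction and clock columns span $\mathbb R^{d+9}$. By Lemmas 2 and 3, the corresponding entries of $y_\infty(x)$ are at least one.

Let $\mathbf 1$ denote an all-ones vector, and let $n$ be a large integer. Modify $D$ in three steps:

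1. Append $n$ copies of the column $-D\mathbf 1/n$.
2. Multiply on the left by $(I+D\mathbf 1\mathbf 1^\top D^\top/n)^{-1/2}$.
3. Append the row $\mathbf 1^\top/\sqrt{N+n}$.

After the second step the rows are orthonormal and each sums to zero. The result of the third step is therefore a tight frame.

Run its ReLU iteration on $(\hat x,1)$. The $n$ new neurons remain equal. They can be merged isometrically into one neuron by multiplying their common value and column by $\sqrt n$. As $n\to\infty$, the merged frame tends to $D\oplus1$, whose iterates are $(y_t,1)$ for $t\ge1$.

Fix $\eta'=\varepsilon/8$ and choose $t\ge1$ with $\|y_t-y_\infty\|\le\eta'$ on $X$. For large $n$, the new iterate at time $t$ is uniformly within $\eta'$ of $(y_t,1)$. The new system also has a solution within $\eta'$ of $(y_\infty,1)$. To obtain it, correct the vanishing residual using the spanning columns above and the merged column, whose coefficients are all at least one. By Lemma 1, the new iteration converges uniformly to a point within $4\eta'$ of $(y_\infty,1)$.

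All preactivations of this iteration are uniformly bounded. Choose $\lambda>0$ so that they are at least $-2\lambda$. Adding $\lambda\sqrt{N+n}$ to the last input coordinate adds $\lambda$ to every preactivation. Since

$$
h_\lambda(z+\lambda)=z_+\qquad(z\ge-2\lambda),
$$

soft thresholding on the shifted input has exactly the same iterates. Their limit is a fixed point of the proximal gradient map, so it minimizes the stated convex objective. ∎

## E Proof of Theorem 4

We first show that an approximately Euclidean cube in any $L^2$ space produces many threshold patterns. The final sampling step follows Dudley's entropy argument [19]. The earlier steps supply the envelope that this argument needs.

**Lemma 5.** *Let $\mu$ be a probability measure. Suppose functions $F_a\in L^2(\mu)$, indexed by $a\in\{-1,1\}^m$, satisfy*

$$
\left|\|F_a-F_{a'}\|^2-\frac{\|a-a'\|^2}{m}\right|\le\varepsilon_0=\frac1{400}
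$$

*for all $a,a'$. Then there are $n=8000m$ points $w_j$ and thresholds $\tau_j$ for which $(\mathbf 1[F_a(w_j)>\tau_j])_{j\le n}$ takes at least $\frac12e^{m/8}$ values as $a$ varies.*

*Proof.* **Approximate linearity.** Expand $F_a=\sum_I\widehat F_I\prod_{i\in I}a_i$, and put $E_k=\sum_{|I|=k}\|\widehat F_I\|^2$. For a uniform pair $a,a'$ with independent coordinate pairs of correlation $\rho$, orthogonality gives [20]

$$
\mathbb E\|F_a-F_{a'}\|^2=2\sum_{k\ge1}(1-\rho^k)E_k,\qquad \mathbb E\frac{\|a-a'\|^2}{m}=2(1-\rho).
$$

Taking $\rho=0$ gives $|\sum_{k\ge1}E_k-1|\le\varepsilon_0/2$. Taking $\rho=1/2$ gives

$$
\frac12\sum_{k\ge1}E_k+\frac14\sum_{k\ge2}E_k\le\frac12+\frac{\varepsilon_0}{2}.
$$

Hence $\sum_{k\ge2}E_k\le3\varepsilon_0$. With $\bar F=\widehat F_\emptyset$ and $\ell(w)=(\widehat F_{\{i\}}(w))_{i\le m}$, we can write

$$
F_a=\bar F+\langle\ell,a\rangle+R_a,\qquad \mathbb E_a\|R_a\|^2\le3\varepsilon_0,\qquad 0<\int\|\ell(w)\|^2d\mu=E_1\le2.
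$$

**Truncation.** Let $G_a(w)$ be $F_a(w)-\bar F(w)$ clipped to the interval $[-10\|\ell(w)\|,10\|\ell(w)\|]$. Pointwise in $w$,

$$
|F_a-\bar F-G_a|\le|R_a|+\big(|\langle\ell,a\rangle|-10\|\ell\|\big)_+.
$$

Use $(|z|-u)_+\le z^2/(4u)$ for $u>0$, together with $\mathbb E_a\langle\ell,a\rangle^4\le3\|\ell\|^4$. These give

$$
\mathbb E_a\|F_a-\bar F-G_a\|^2\le6\varepsilon_0+\frac{12}{1600}<\frac1{32}.
$$

By Markov's inequality, at least half of the vertices satisfy $\|F_a-\bar F-G_a\|\le1/4$.

By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of the cube. We can thus greedily select at least $\frac12e^{m/8}$ of these vertices at mutual Hamming distance at least $m/4$. Distinct selected vertices satisfy

$$
\|G_a-G_{a'}\|\ge\sqrt{1-\varepsilon_0}-\tfrac12\ge0.49.
$$

**Sampling.** Draw $w$ from the probability measure $\|\ell(w)\|^2d\mu/E_1$. Then draw $\tau$ uniformly from the interval with center $\bar F(w)$ and radius $10\|\ell(w)\|$. The test $F_a(w)>\tau$ separates two selected vertices with probability

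$$
\int\frac{|G_a-G_{a'}|\,\|\ell(w)\|}{20E_1}\,d\mu\ge\frac{\|G_a-G_{a'}\|^2}{800}\ge\frac1{4000}.
$$

Here we used $|G_a-G_{a'}|\le20\|\ell(w)\|$. With $8000m$ independent tests, the probability that some selected pair is never separated is at most $4^me^{-2m}<1$. ∎

*Proof of Theorem 4.* Choose distinct points $x_a\in X$, indexed by $a\in\{-1,1\}^m$. By Tietze's theorem, the assignment $\Psi(x_a)=a/\sqrt m$ extends continuously to $X$ with values in $[-m^{-1/2},m^{-1/2}]^m$. Let $k$ be the kernel of $\Psi$.

We use the following form of Sauer's bound [21]. For fixed $w_1,\dots,w_n\in\mathbb R^p$ and thresholds $\tau_j$, with $n\ge p$, the vector $(\mathbf 1[\langle w_j,V\rangle>\tau_j])_{j\le n}$ takes at most $(en/p)^p$ values as $V$ ranges over $\mathbb R^p$.

**(a)** Depth zero cannot satisfy the hypothesis, so $T\ge1$. By decreasing $c$, we may assume $m\ge12$ and $p\le m$. By Lemma 1(i),

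$$
F_a(w):=\sigma^{-1}f_T(w,x_a)=\max\Big\{0,\ \max_{0\le s<T}\langle w,V_{a,s}\rangle\Big\},
$$

where $V_{a,s}=\sigma^{-1}(S_T(x_a)-S_s(x_a))\in\mathbb R^p$. This formula holds however the residuals were generated.

The hypothesis allows us to apply Lemma 5 to these functions. The threshold pattern of $F_a$ is determined by the patterns of its $T$ linear functions. Therefore

$$
\tfrac12e^{m/8}\le(8000em/p)^{pT}.
$$

Taking logarithms proves (a).

**(b)** We may again assume $m\ge12$ and $p\le m$. Let $d_j$ be the columns of $D$, and put $r(x)=\hat x-Dy(x)$. Optimality gives $\langle d_j,r(x)\rangle\in\partial\phi_j(y_j(x))$. By strict convexity,

$$
y_j(x)>y_j(x')\quad\Longrightarrow\quad\langle d_j,r(x)\rangle>\langle d_j,r(x')\rangle.
$$

On the finite set $\{x_a\}$, every threshold test on $y_j$ is therefore a threshold test on $\langle d_j,r\rangle$.

Apply Lemma 5 to $F_a(j)=\sigma^{-1}\sqrt N\,y_j(x_a)$, with the uniform measure on the neurons. We obtain

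$$
\tfrac12e^{m/8}\le(8000em/p)^p,
$$

which bounds $m/p$ by an absolute constant. ∎
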